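# Tight Time Bounds at Every Depth for State-Space Models with Sparse Attention on Joint Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids of state-space models (SSMs) and sparse attention are meant to retrieve from long contexts in sub-quadratic time. Zhan, Zhao, Zhu and Tang studied them on multi-query joint recall, in which a table of $n$ values indexed by contexts and keys must be reproduced in a new order. They showed that an SSM layer followed by locality-sensitive hashing (LSH) attention takes $O(n\log^2 n)$ time, whereas an SSM layer followed by one layer of context-independent sparse attention (CISA) needs $\Omega(n^2)$.

We determine this gap at every depth. For a fixed number $w$ of equally sized context levels and bounded precision, the optimal time of an SSM–CISA hybrid that starts with an SSM layer is
$$\Theta\big(n^{1+\lceil w/D\rceil/w}\big),$$
where $D-1$ is the number of CISA layers below the top layer. We obtain the corresponding formula for arbitrary level sizes. The upper bound is error-free, and the lower bound holds for any constant advantage over guessing. On square joint recall, three layers therefore break the quadratic barrier in time $\Theta(n^{3/2})$, and neither further depth nor chain of thought improves on this. For LSH hybrids, we prove that $\Theta(n\log^2 n)$ is optimal at every depth with dense hash projections, and $\Theta(n\log n)$ with unrestricted ones.

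## 1 Introduction

A sequence model that reads a long document must later be able to retrieve parts of it. Full attention does this at quadratic cost. State-space models [2] are cheaper, but their recurrent state limits what they can recall [3, 4]. Hybrid models add sparse attention to recover recall at a lower price.

Zhan et al. [1] introduced *joint recall* to compare such hybrids. Their main theoretical result separates two architectures of two layers each. An SSM followed by LSH attention [5], a form of context-dependent sparse attention (CDSA), solves the task in $O(n\log^2 n)$ time. An SSM followed by CISA, whose pattern is fixed in advance, needs quadratic time. The lower bound concerns exact recall with one attention layer. It leaves open whether the separation survives in deep models, or when errors are allowed.

In this work, we show that the separation survives, and we find its size. A fixed pattern can fetch the relevant part of the table once, when a context is announced, and reuse it for all queries in that context. Each further attention layer permits one more round of this prefetching. We prove that no other strategy does asymptotically better.

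Our contributions are the following.

1. We prove a lower bound for SSM–CISA hybrids with any depth, layer order and position-wise maps, at any constant advantage over guessing (Theorem 1).
2. We match it with an error-free construction that uses softmax attention (Theorem 2). In particular, the quadratic bound of [1] does not extend to three layers.
3. We sharpen the LSH construction of [1] and prove matching lower bounds at every depth (Theorems 3 and 4).

**Table 1.** Total time for equal level sizes, with the number of levels $w$, the value vocabulary and the precision fixed. Ordinary joint recall has $w=2$.

| Model | Zhan et al. [1] | This work |
|---|---|---|
| SSM, then CISA | $\Omega(n^2)$, exact recall | $\Theta(n^2)$, any constant advantage |
| SSM, CISA, then one or more further SSM or CISA layers; $w=2$ | no bound | $\Theta(n^{3/2})$ |
| SSM–CISA hybrid of effective depth $D\ge2$ | no bound | $\Theta(n^{1+\lceil w/D\rceil/w})$ |
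| Sign-bit LSH hybrid, dense projection | $O(n\log^2n)$ | $\Theta(n\log^2n)$ |
| Sign-bit LSH hybrid, any projection | $O(n\log^2n)$ | $\Theta(n\log n)$ |

## 2 Preliminaries

We define the layers in Secs. 2.1–2.3 and their cost in Sec. 2.4. A layer maps representations $x_1,\dots,x_l$ to $x'_1,\dots,x'_l$. The input of the first layer at position $i$ depends only on $i$ and the $i$-th token. Logarithms are binary.

### 2.1 Sparse Attention

An attention head has a pattern $S_i\subseteq\{1,\dots,i\}$ for each position $i$. From each $x_j$ it computes a *record* of $b\ge1$ bits, which holds the key and the value. A layer may have several heads. Its output $x'_i$ is a function of $x_i$ and, for each head, the ordered list of records of the positions in $S_i$. The layer is a *CISA layer* if its patterns do not depend on the input.

Our lower bounds allow any output function. Our constructions use dot-product softmax attention over $S_i$, with output zero when $S_i$ is empty, followed by a position-wise map.

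### 2.2 Locality-Sensitive Hashing Attention

An LSH head computes a query and a key in $\mathbb R^d$ from each $x_i$ and multiplies them by a matrix $\mathbf H\in\mathbb R^{d\times h}$. Under the *sign-bit rule*, the bin of a vector records which of the $h$ resulting coordinates are positive. Under the *argmax rule*, it is the index of the largest one. The pattern $S_i$ consists of the $k$ most recent positions $j\le i$ whose key falls in the bin of query $i$, or all of them if there are fewer. In [1], $\mathbf H$ is Gaussian.

### 2.3 Generalized State-Space Model

As in [1, 3], an SSM layer has a state of $b$ bits, a fixed initial state, and rules
$$U_i=u(U_{i-1},x_i),\qquad x'_i=r(U_i,x_i).$$

### 2.4 Hybrid Models and Their Cost

A *hybrid* is a stack of these layers. A block with parallel SSM and attention branches is a special case of an SSM layer followed by an attention layer.

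The *traffic* at position $i$ is $b$ for each SSM layer plus $b|S_i|$ for each head, each with its own $b$. The traffic of the model is the sum over all positions.

*Time* is the total number of arithmetic operations. As in [1], each state coordinate costs at least one operation per position, and each record coordinate costs at least one operation per attended pair. If these coordinates have $p$ bits, then
$$\text{time}\ \ge\ \text{traffic}/p. \tag{1}$$
Hashing costs at least $h$ operations per position, and at least $dh$ if $\mathbf H$ is applied as a dense matrix. A layer that acts as the identity is not charged.

In the lower bounds, all maps may depend on the position. The maps and the CISA patterns may also depend on a random seed that is independent of the input.

## 3 Joint Recall

We explain why depth matters in Sec. 3.1, define the task in Sec. 3.2, and state the results in Sec. 3.3.

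### 3.1 Motivation

Consider $\sqrt n$ contexts with $\sqrt n$ keys each. The queries for one context arrive together. The first may concern any entry of the table, but the others concern a row that is already known. One attention layer can therefore fetch that row at the first query, at cost $O(n)$, and the next layer can answer each query from the row, at cost $O(\sqrt n)$. The total is $O(n^{3/2})$. When the only attention layer is the top layer, as in [1], no later layer can use what it fetched.

### 3.2 Formulation

We use the multi-level task of [1]. There are disjoint vocabularies $\mathcal C_1,\dots,\mathcal C_w$ of sizes $n_1,\dots,n_w\ge2$, and a value vocabulary $\mathcal V$ of size $q\ge 2$. An *address* is an element of $\mathcal C_1\times\dots\times\mathcal C_w$. A table $F$ assigns a value to each address. Put
$$n=n_1\cdots n_w,\qquad N_j=n_{j+1}\cdots n_w,$$
so that $N_0=n$ and $N_w=1$. Ordinary joint recall has $w=2$, with $n_1$ contexts and $n_2$ keys.

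A block of depth $w$ is a token of $\mathcal C_w$ followed by a value slot. For $1\le j<w$, a block of depth $j$ is a token of $\mathcal C_j$ followed by $n_{j+1}$ blocks of depth $j+1$, one for each token of $\mathcal C_{j+1}$, in any order. A block of depth $0$ is defined in the same way, without a leading token. Thus a block of depth $j$ has $N_j$ value slots.

The input consists of two blocks of depth $0$ and has length at most $6n$. The first is the *information component*, whose slots show the values of $F$. The second is the *inquiry component*. Each of its $\mathcal C_w$ tokens is a *query*, at which the model must output the value of the current address. We treat two conventions for the slots of the inquiry component:

- With *masked answers*, they hold a blank.
- With *revealed answers*, they hold the true value, as in teacher forcing.

Under the *uniform distribution*, all values and all orders within blocks are independent and uniform. The *accuracy* of a model is its expected fraction of correct answers under this distribution. Guessing has accuracy $1/q$.

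### 3.3 Theoretical Analysis

#### 3.3.1 Effective depth

For a hybrid of SSM and CISA layers, define the *effective depth*
$$D=1+\#\{\text{CISA layers below the top layer}\}.$$
Split the levels into at most $D$ consecutive groups so that the largest product of sizes in a group is as small as possible. That product is
$$\Phi_D=\min_{0=j_0\le j_1\le\dots\le j_D=w}\ \max_{1\le g\le D}\frac{N_{j_{g-1}}}{N_{j_g}}. \tag{2}$$
We have $\Phi_1=n$, and $\Phi_D=\max_j n_j$ for $D\ge w$. For equal level sizes, $\Phi_D=n^{\lceil w/D\rceil/w}$. Write $\tau=\min(D,w)$.

#### 3.3.2 Limited expressiveness of SSMs with CISA at every depth

**Theorem 1 (Lower bound for CISA hybrids).** *Suppose that a hybrid of SSM and CISA layers has effective depth $D$ and accuracy at least $1/q+\varepsilon$, where $\varepsilon>0$. Then its expected traffic is at least*
$$\frac{\varepsilon^3}{8\tau}\,n\,\Phi_D\log q\quad\text{with masked answers},$$
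*and at least*
$$\frac{\varepsilon^4}{4^{w+2}}\,n\,\Phi_D\log q\quad\text{with revealed answers}.$$

*Remark 3.1.* A stack of SSM layers has $D=1$, with or without a CISA layer on top. This case gives the quadratic bounds of [1], now for approximate recall. The theorem also covers their key selection attention, which is an SSM layer whose state holds the $k$ best records, their scores and the running sum of queries.

#### 3.3.3 Improved expressiveness of deep CISA hybrids

**Theorem 2 (Matching construction).** *Take any sequence of SSM and CISA layer types that starts with an SSM layer and has effective depth $D$. Some deterministic model with these layers answers every query of every input correctly, under both conventions, in time $O(\tau^3n\Phi_D)$. Its states and records have coordinates in $\{0,\dots,q\}$, so its traffic is $O(\tau^3n\Phi_D\log q)$. Each head has at most $n$ attended pairs in total, and at most $n/\Phi_D$ at any position.*

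Together with (1), the two theorems give our main result.

**Corollary 1 (Optimal time at every depth).** *Fix $w$, $q$, a precision $p\ge\lceil\log(q+1)\rceil$, and $0<\varepsilon\le1-1/q$. For every layer sequence as in Theorem 2 and all level sizes, the least time needed for accuracy $1/q+\varepsilon$ is $\Theta(n\Phi_D)$. The constants do not depend on the layer sequence or the level sizes.*

*Remark 3.2.* For ordinary joint recall, the optimal time is $\Theta(n^2)$ if $D=1$ and $\Theta(n(n_1+n_2))$ if $D\ge2$. For unbounded $w$, constant $\varepsilon$ and masked answers, the two traffic bounds are within a factor $O(\tau^4)=O(\log^4n)$.

*Remark 3.3.* Time counts the attended pairs that are present in the pattern. The construction makes a few rows long and leaves most rows short or empty. It lowers the total time, but not the cost of the slowest position.

#### 3.3.4 Optimal time of SSMs with CDSA

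For $w$ levels, Zhan et al. use $O(w\log n)$ state coordinates and $O(wn\log^2n)$ time. A refinement of their construction removes the factor $w$. It also removes one logarithm if $\mathbf H$ may be chosen.

**Theorem 3 (Upper bound for LSH hybrids).** *An SSM layer with $O(\log n)$ state coordinates, followed by one sign-bit LSH head with $k=1$, can achieve either of the following. The constants do not depend on $w$.*

*(a) With $\mathbf H$ the identity, all answers are correct and the time is $O(n\log n)$.*

*(b) With $\mathbf H$ Gaussian, on each input all answers are correct with probability at least $1-1/n$, and the time is $O(n\log^2n)$.*

Our last bound also allows *chain of thought*. Extra positions may be inserted at places fixed in advance, and the input at each is any function of the top-layer output at the preceding position. An answer may be given at an extra position between its query and its value slot. Extra positions are charged like all others.

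**Theorem 4 (Lower bound for LSH hybrids).** *Fix $w$ and $\varepsilon>0$. Consider a hybrid of SSM, CISA and LSH layers, of any depth and with chain of thought, that has accuracy at least $1/q+\varepsilon$ under either convention. Suppose that, for every seed, the number of bins that keys can reach, summed over all LSH heads, is at most $\rho$. Then*
$$(\rho+1)\cdot\mathbb E[\text{traffic}]=\Omega\big(n\max_j n_j\cdot\log q\big). \tag{3}$$
*In particular, for precision $p=n^{o(1)}$:*

*(a) With the sign-bit rule, the time is $\Omega(n\log n)$. It is $\Omega(n\log^2n)$ if the projections are dense.*

*(b) With the argmax rule, the time is at least $n^{1+1/(2w)-o(1)}$.*

*Remark 3.4.* With $\rho=0$, (3) shows that chain of thought does not take a CISA hybrid below order $n^{3/2}$ on square joint recall. By Theorem 3, the gap between CISA and CDSA thus remains polynomial at every depth.

Appendix A contains the proofs.

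## 4 Method

This section describes the model of Theorem 2. The first layer cuts the table into short vectors (Sec. 4.1). The attention layers copy these vectors into smaller and smaller blocks of the inquiry (Sec. 4.2), and the top layer reads off the answers (Sec. 4.3).

With more than two levels, a fetched sub-table can be too large to keep at one position. We therefore spread it over the first queries of its block. A sub-block that starts before this copy is complete reads from a larger block instead.

Write $\Phi=\Phi_D$. Split the levels into as few consecutive groups as possible, subject to each group having product at most $\Phi$. Let $G\le\tau$ be the number of groups and $P_1,\dots,P_G$ their products. If $G=1$, then $\Phi=n$, and the first layer stores the whole table and outputs the answers. From now on assume $G\ge2$. Minimality of $G$ gives
$$P_{G-1}P_G>\Phi. \tag{4}$$

Write an address as $(a_1,\dots,a_G)$ with $a_g\in[P_g]$, and identify $\mathcal V$ with $\{1,\dots,q\}$. A block has *stage $g$* if its depth is the number of levels in the first $g$ groups. It then has a *prefix* $(a_1,\dots,a_g)$ and $\bar N_g=P_{g+1}\cdots P_G$ value slots.

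### 4.1 Packing the Table

Let $m=\lceil2\Phi/P_G\rceil$. In the information component, cut each block of stage $G-2$ into $\lceil P_{G-1}/m\rceil$ *runs* of $m$ consecutive blocks of stage $G-1$. The last run may be shorter. The *pack* of a run is a vector with the following fields:

- Fields $1,\dots,G-2$ hold the one-hot codes of $a_1,\dots,a_{G-2}$.
- Field $G-1$ holds the indicator vector of the set of symbols $a_{G-1}$ that occur in the run.
- Field $G$ holds the values in an $m\times P_G$ array, padded with zeros. Rows are sorted by $a_{G-1}$, and columns are indexed by $a_G$.

Since $mP_G\le3\Phi$, a pack has at most $(G+2)\Phi$ coordinates.

For $g\le G-2$, the *list* of a prefix $(a_1,\dots,a_g)$ consists of the packs of the information block with that prefix, in order of appearance. For $g=G-1$, it consists of the one pack that contains that block. The length of a list depends only on $g$. We denote it by $K_g$.

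Each position has registers $0,\dots,G-1$, each the size of a pack. The first layer tracks the current address and assembles the current pack in register $0$.

### 4.2 Prefetching Attention

Each block of stage $g\le G-1$ in the inquiry component has $K_g$ positions called its *carriers*. For $g=0$, these are the last positions of the runs in the information component. For $g\ge1$, they are the first $K_g$ queries of the block.

For $g\ge1$, the *donor* of an inquiry block $B$ of stage $g$ is the smallest inquiry block of lower stage that contains $B$ and has an earlier first query. If there is none, the donor is the whole inquiry component.

We use $G-1$ CISA layers below the top layer. The $g$-th has heads $f=0,\dots,g-1$. If a block $B$ of stage $g$ has a donor of stage $f$, then in head $f$ the $i$-th carrier of $B$ attends to the donor's carriers numbered
$$i,\ i+K_g,\ i+2K_g,\ \dots\quad\text{up to }K_f. \tag{5}$$
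All other rows are empty. This pattern depends only on the level sizes.

In head $f$, the value is register $f$, and the key is the first $g$ fields of that register. The attention query is the concatenation of the one-hot codes of the current $a_1,\dots,a_g$, multiplied by $\beta=\ln(4qn)$. The head outputs are summed, rounded to integers, and written to register $g$.

### 4.3 Readout

The top layer passes register $G-1$ from the first query of each block of stage $G-1$ to all queries of that block. A CISA layer does this by attending to that one position. An SSM layer does it by keeping the most recent nonzero content of the register. The answer is then read from the pack: its row is the rank of $a_{G-1}$ in field $G-1$, and its column is $a_G$. All unused layers act as the identity.

## 5 Related Work

### 5.1 Analysis of State-Space Models

Jelassi et al. [3] and Arora et al. [4] proved that copying and recall require a large recurrent state. Zhan et al. [1] is the closest work to ours. The task, its multi-level form, the distinction between CISA and CDSA, and the design behind Theorem 3 are theirs. We know of no earlier bound for deeper CISA hybrids on joint recall.

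### 5.2 Sparse Attention

Strided patterns and summary positions, which Sec. 4 uses, go back to Child et al. [6]. Ding [7] proved average-case lower bounds on the per-position budget of multi-layer top-$k$ attention for Andreev's function. Liu et al. [8] related attention based on approximate nearest neighbors to parallel computation. Arora et al. [9] solved associative recall in near-linear time with input-independent long convolutions, which lie outside the layer types studied here.

### 5.3 Hybrid Architectures

Cooper et al. separated hybrids from pure models [10], and layer orders from one another [11], under budgets on state and window size. Ye et al. [12] and Eitan et al. [13] proved capacity lower bounds for hybrids on function composition. These results concern other tasks and do not determine the total cost of an arbitrary fixed pattern.

### 5.4 Proof Techniques

Lemma 1 below extends the usual information bound for the indexing problem and its augmented form [14] to messages sent at several times. Players who know successively longer prefixes of a pointer path appear in the conservative protocols of Damm, Jukna and Sgall [15]. Charging for information that crosses nested time intervals follows the information-transfer method of Pătraşcu and Demaine [16]. The step that produces $\Phi_D$ is to use a different interval in each attention layer.

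## 6 Conclusion

For a fixed number of levels, the cost of joint recall with SSM and CISA layers is governed by the partition problem (2). Depth lowers this cost from $n^2$ to $n\max_jn_j$ and no further, while sign-bit hashing reaches near-linear time with two layers.

These results concern expressiveness, and we make no claim about training. As in [1], the constructions use generalized SSMs and structured position-wise maps. When $w$ grows with $n$, our CISA bounds leave a polylogarithmic gap for masked answers and a gap of $2^{O(w)}$ for revealed answers.

## A Theoretical Proofs

### A.1 An Information Lemma

The lower bounds rest on one idea. A message written while $R$ entries are still equally likely to be asked for can devote only a $1/R$ share of its information to the one that is asked.

We use two standard facts.

**Shearer's inequality [17].** Let $Y$ be a finite random vector. Let $S$ be an independent random set of coordinates that contains each coordinate with probability $\theta$. Then $\mathbb E_SH(Y_S)\ge\theta H(Y)$. Suppose that the coordinates of $Y$ are independent given $W$, and that $S$ is independent of $(Y,M,W)$. Then $\mathbb E_SH(Y_S\mid W)=\theta H(Y\mid W)$, so applying the inequality conditionally on $(M,W)$ gives
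$$\mathbb E_S\,I(M;Y_S\mid W)\le\theta\,I(M;Y\mid W). \tag{6}$$

**Guessing.** If $Y$ is uniform on $q$ values and $\Pr[\hat Y=Y]=\alpha$, then
$$I(\hat Y;Y)\ge(\alpha-1/q)_+^2\log q. \tag{7}$$
Indeed, by data processing the left side is at least the divergence of Bernoulli$(\alpha)$ from Bernoulli$(1/q)$. For $\alpha\ge1/q$, Hoeffding [18, Theorem 1] bounds this divergence, in nats, below by $c_q(\alpha-1/q)^2$. Here $c_2=2$ and $c_q=q\ln(q-1)/(q-2)$ for $q\ge3$. Finally, $c_q\ge\ln q$. For $q\ge3$ this follows because $\ln x/(x-1)$ is decreasing.

**Notation.** Fix the seed and the order of the information component. Index the queries, in lexicographic order, by $\mathcal T=[n_1]\times\dots\times[n_w]$. Let $A(t)$ be the address of query $t$. The map $A$ is uniform among the bijections from $\mathcal T$ to addresses that preserve the lengths of common prefixes. The answers $Y_t=F(A(t))$ are independent and uniform, and they are independent of $A$.

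Now fix a query $t=(t_1,\dots,t_w)$. For $1\le j\le w$, let $s_j$ be the first position of the inquiry block of depth $j$ that contains $t$. Thus $s_w$ is the position of $t$. Put
$$\Gamma_j=\begin{cases}[n_j]&\text{with masked answers},\\ \{t_j,\dots,n_j\}&\text{with revealed answers},\end{cases}$$
and
$$\Gamma=\Gamma_1\times\dots\times\Gamma_w,\qquad W=(A,\,Y_{\mathcal T\setminus\Gamma}).$$
With revealed answers, every query before $t$ lies outside $\Gamma$. So under both conventions, $W$ determines all inquiry tokens up to position $s_w$.

Define $Q_{w+1}=\{t\}$ and, for $1\le j\le w$,
$$Q_j=\{t_1\}\times\dots\times\{t_{j-1}\}\times\{t_j,\dots,n_j\}\times\Gamma_{j+1}\times\dots\times\Gamma_w.$$
Then $\Gamma\supseteq Q_1\supseteq\dots\supseteq Q_{w+1}$. Let $R_j=|Q_j|$.

**Lemma 1.** *For $1\le j\le w$, let $M_j$ be a function of the tokens before position $s_j$. If a function of $(M_1,\dots,M_w,W)$ equals $Y_t$ with probability $\alpha$, then*
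$$(\alpha-1/q)_+^2\log q\le\sum_{j=1}^w\frac{H(M_j)}{R_j}.$$

*Proof.* Fix $j$. Choose a uniform permutation $\pi$ of $\{t_j,\dots,n_j\}$. If $j<w$, also choose an independent uniform permutation $\pi'$ of $\Gamma_{j+1}$, extended by the identity to $[n_{j+1}]$.

Define a permutation $\sigma$ of $\mathcal T$ as follows. If $t'$ agrees with $t$ in its first $j-1$ coordinates and $t'_j\ge t_j$, apply $\pi$ to coordinate $j$ and, if $j<w$, apply $\pi'$ to coordinate $j+1$. Leave every other $t'$ fixed.

Each such $\sigma$ preserves the lengths of common prefixes, so $(F,A\circ\sigma)$ has the same law as $(F,A)$. Replacing $A$ by $A\circ\sigma$ changes no token before $s_j$, so it leaves $M_{\le j}=(M_1,\dots,M_j)$ unchanged. Since $\sigma(\Gamma)=\Gamma$, it changes $W$ by a fixed bijection. Hence, for every $\sigma$,
$$I(M_{\le j};Y_{Q_{j+1}}\mid W)=I(M_{\le j};Y_{\sigma(Q_{j+1})}\mid W).$$

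The random set $\sigma(Q_{j+1})$ lies in $Q_j$ and contains each of its points with probability $R_{j+1}/R_j$. Averaging over $\sigma$ and using (6), we get
$$\frac{I(M_{\le j};Y_{Q_{j+1}}\mid W)}{R_{j+1}}
\le\frac{I(M_{\le j};Y_{Q_j}\mid W)}{R_j}
\le\frac{I(M_{\le j-1};Y_{Q_j}\mid W)}{R_j}+\frac{H(M_j)}{R_j}.$$
Chaining these inequalities for $j=1,\dots,w$, with $M_{\le0}$ empty, gives
$$I(M_{\le w};Y_t\mid W)\le\sum_jH(M_j)/R_j.$$
Since $Y_t$ is independent of $W$, the left side equals $I(M_{\le w},W;Y_t)$. Data processing and (7) finish the proof. ∎

For most queries, $R_j$ is comparable to $N_{j-1}$.

**Lemma 2.** *Let $\mathcal J$ be a set of at most $\nu$ depths in $\{1,\dots,w\}$. Put $\gamma=\varepsilon/(2\nu)$ with masked answers, and $\gamma=\varepsilon^2/4^{w+1}$ with revealed answers. Call a query* good *if $R_j\ge\gamma N_{j-1}$ for all $j\in\mathcal J$. Then at most $\varepsilon n/2$ queries are not good.*

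*Proof.* For a uniform query $t$, the numbers $r_j=n_j-t_j+1$ are independent and uniform in $[n_j]$.

With masked answers, $R_j/N_{j-1}=r_j/n_j$. This is below $\gamma$ with probability at most $\gamma$, and a union bound applies.

With revealed answers, $R_j/N_{j-1}\ge\prod_{i=1}^w(r_i/n_i)$ for every $j$. We have
$$\mathbb E\sqrt{n_i/r_i}=n_i^{-1/2}\sum_{r=1}^{n_i}r^{-1/2}\le2.$$
By Markov's inequality, the product is below $\gamma$ with probability at most $2^w\sqrt\gamma=\varepsilon/2$. ∎

### A.2 Proof of Theorem 1

For each query, we replay the model on an interval that shrinks at each attention layer. Everything that enters the replay from outside becomes a message in Lemma 1.

**Choosing the depths.** Write $\Phi=\Phi_D\ge2$. Set $e_D=w$. For $g=D,\dots,1$, let $e_{g-1}$ be the least $j\ge0$ with $N_j<\Phi N_{e_g}$. Then $e_{g-1}\le e_g$.

If $e_0=0$, these depths would form a partition in (2) with all ratios below $\Phi$, which is impossible. So $1\le e_0\le\dots\le e_D=w$, and minimality gives
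$$N_{e_{g-1}-1}\ge\Phi N_{e_g}\qquad(1\le g\le D).$$
Apply Lemma 2 with $\mathcal J=\{e_0,\dots,e_{D-1}\}$ and $\nu=\tau$. Every good query satisfies
$$R_{e_{g-1}}\ge\gamma\,\Phi\,N_{e_g}\qquad(1\le g\le D). \tag{8}$$

**The messages.** Fix the seed, the information order and a good query $t$. For $0\le g\le D$, let $J_g$ be the interval of positions $[s_{e_g},s_w]$. Thus $J_0\supseteq\dots\supseteq J_D$. Start with empty messages and add the following items.

- For the $g$-th CISA layer from the bottom, add to $M_{e_{g-1}}$ every record that a position in $J_g$ receives from a position before $s_{e_{g-1}}$. Here $g\le D$, by the definition of $D$.
- For each SSM layer with exactly $g$ CISA layers below it, add to $M_{e_g}$ its state at position $s_{e_g}-1$. Here $g\le D-1$.

All layers are causal, so $M_j$ is a function of the tokens before $s_j$. Its length does not depend on the input and bounds its entropy.

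**The replay.** We claim that, at any point in the stack with exactly $g$ CISA layers below it, the representations on $J_g$ are determined by $(M_1,\dots,M_w,W)$. At the input this holds because $W$ determines the tokens on $J_0$. An SSM layer can be run along $J_g$ from the state stored in the messages. In the $g$-th CISA layer, each record received in $J_g$ either comes from $J_{g-1}$, where it can be computed by induction, or is stored in the messages. This proves the claim.

Every $J_g$ contains $s_w$, so the model's answer to $t$ is determined as well. Lemma 1 therefore applies to its success probability $\alpha_t$.

**Summing over queries.** Consider one bit received at position $i$ in the $g$-th CISA layer. It enters the messages for $t$ only if $i$ and $t$ lie in the same block of depth $e_g$. This happens for at most $N_{e_g}$ queries. For each good one, the bit has weight $1/R_{e_{g-1}}$ in Lemma 1. By (8), its total weight is at most $1/(\gamma\Phi)$.

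Next consider an SSM layer with $b$ state bits and $g$ CISA layers below it. By (8), it contributes $b/R_{e_g}\le b/(\gamma\Phi)$ for each good query, while its traffic is at least $nb$. Adding over all layers gives
$$\log q\sum_{t\text{ good}}(\alpha_t-1/q)_+^2\le\frac{\text{traffic}}{\gamma\Phi}. \tag{9}$$

The set of good queries does not depend on the seed or the information order. Average over both. The accuracy assumption and Lemma 2 give
$$\sum_{t\text{ good}}\mathbb E(\alpha_t-1/q)_+\ge\varepsilon n-\varepsilon n/2=\varepsilon n/2.$$
By Cauchy–Schwarz, the expected sum of squares in (9) is at least $\varepsilon^2n/4$. Hence
$$\mathbb E[\text{traffic}]\ge\tfrac14\gamma\varepsilon^2\,n\Phi\log q.$$
Substituting the two values of $\gamma$ proves the theorem. ∎

### A.3 Proof of Theorem 2

We verify the model of Sec. 4. For $G=1$, it uses $O(n)=O(\Phi)$ coordinates and operations per token. Let $G\ge2$. Since $G\le D$ and the first layer is an SSM, there are at least $G-1$ CISA layers strictly between the first and top layers, as required.

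**List lengths.** For $x\ge1$ we have $\lceil x/2\rceil\le x$. By (4),
$$K_{G-2}=\Big\lceil\frac{P_{G-1}}m\Big\rceil\le\Big\lceil\frac{P_{G-1}P_G}{2\Phi}\Big\rceil\le\frac{\bar N_{G-2}}\Phi.$$
Consequently,
$$K_g=K_{G-2}\frac{\bar N_g}{\bar N_{G-2}}\le\frac{\bar N_g}\Phi\le\bar N_{g+1}\qquad(0\le g\le G-2). \tag{10}$$
So for $1\le g\le G-2$, the carriers of a block of stage $g$ exist and lie in its first sub-block of stage $g+1$.

**The first layer.** Its state holds one pack and, in binary, the most recent token of each level. These tokens take $\sum_j\lceil\log n_j\rceil\le2\log n\le2G\log\Phi$ bits. At every value slot and query, they form the current address.

On a value token, the layer empties the pack in either of two cases: the prefix $(a_1,\dots,a_{G-2})$ differs from the stored one, or field $G-1$ already marks $m$ symbols other than $a_{G-1}$. It then inserts the entry, updating the first $G-1$ fields and keeping the rows sorted. It outputs the pack in register $0$, along with the one-hot codes of $a_1,\dots,a_G$.

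This takes $O(G\Phi)$ operations per token. At the last position of each run, register $0$ holds the pack of that run. Register $0$ is never read at inquiry positions, so revealed answers have no effect.

**Causality and sparsity.** Let $B$ have stage $g$, and let its donor $B'$ have stage $f$. Let $B''$ be the block of stage $f+1$ that contains $B$, possibly $B$ itself. By the choice of donor, $B''$ and $B$ have the same first query.

If $f=0$, the carriers of $B'$ lie in the information component. If $f\ge1$, then $B'$ has an earlier first query than $B''$, so $B''$ is not its first sub-block. By (10), the carriers of $B'$ then precede $B''$. In both cases the pattern is causal.

For a given $g$, the block $B''$ determines $B$. So at most $n/\bar N_{f+1}$ blocks of stage $g$ have a donor of stage $f$. By (5), each contributes $K_f$ attended pairs, and $K_f\le\bar N_{f+1}$. Every prefetching head therefore has at most $n$ pairs, and at most $K_0\le n/\Phi$ at any position. A CISA readout has one pair per query.

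**Correctness.** We show by induction on $g$ that the $i$-th carrier of each inquiry block of stage $g$ holds, in register $g$, the $i$-th pack in the list of that block's prefix. The case $g=0$ was shown above. Let $B$ have stage $g\ge1$.

- If $g\le G-2$, the donor's list is a concatenation of the lists of all length-$g$ extensions of its prefix, in some order. Each has length $K_g$. Thus (5) selects the $i$-th pack of each extension. Exactly one of these packs matches the prefix of $B$ in all of its first $g$ fields.
- If $g=G-1$, then $K_g=1$ and (5) selects the donor's whole list. Exactly one pack in it has the right prefix $(a_1,\dots,a_{G-2})$ and marks $a_{G-1}$.

In both cases the desired pack has score $\beta g$, and every other pack has score at most $\beta(g-1)$. The others receive total softmax weight at most $ne^{-\beta}=1/(4q)$. All coordinates lie in $[0,q]$, so the output is within $1/4$ of the desired pack in each coordinate. The other heads have empty rows at this position, and rounding recovers the pack.

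This completes the induction. Register $G-1$ is nonzero exactly at the first queries of the blocks of stage $G-1$. Hence either form of the readout returns the correct value.

**Cost.** There are $O(G^2)$ heads, each with at most $n$ pairs, and each pair costs $O(G\Phi)$. A representation has $O(G^2\Phi)$ coordinates. It is processed in linear time at each of at most $6n$ positions in $G+1$ layers. The total is $O(G^3n\Phi)$, and $G\le\tau$. ∎

### A.4 Proof of Theorem 3

As in [1], the SSM attaches the current address to each token, and hashing matches equal addresses. We use only $\lceil\log n_j\rceil$ bits for level $j$.

The state holds the most recent token of each level, as a string $z$ of at most $2\log n$ bits. It also holds the most recent value, and a flag $\chi\in\{0,1\}$ that equals $1$ exactly at value tokens. Let $d_0$ be the length of $(z,\chi)$.

Given an injective binary code $C$, let $v(y)$ be the $\pm1$ form of $C(y)$ followed by its negative. These vectors have coordinate sum zero and equal norms, so centering and normalizing each vector does not change its bin. The head uses the key $v(z,\chi)$, the query $v(z,1)$ and the stored value.

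At each query, exactly one position up to that point has a key equal to the query vector. It is the value token of the same address in the information component. It therefore suffices to keep every unequal key out of the query's bin. We store the latest record of each bin in a binary trie, at cost $O(h)$ per token.

(a) Let $C$ and $\mathbf H$ be the identity. Unequal vectors then have different bins, and each token costs $O(\log n)$ operations.

(b) Let $C$ be a linear code of length $8d_0$ and minimum distance at least $2d_0$. Such a code exists by the Gilbert–Varshamov argument. Under a random linear map, each of the $2^{d_0}-1$ nonzero inputs has an image of weight below $2d_0$ with probability at most $e^{-d_0}$, by Hoeffding's inequality.

Unequal vectors $v(y)$ now make an angle of at least $\pi/3$. A Gaussian column gives the same sign to two vectors at angle $\theta$ with probability $1-\theta/\pi$ [19], which here is at most $2/3$. Take $h=\lceil\log_{3/2}(6n^3)\rceil$. A union bound over at most $6n^2$ query–key pairs gives failure probability at most $1/n$. Encoding and projection each cost $O(\log^2n)$ per token. ∎

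### A.5 Proof of Theorem 4

We now replay all layers on a single block. LSH heads are handled by sending the most recent records of every bin.

Fix the seed and the information order. Choose $j$ with $n_j$ maximal, and apply Lemma 2 with $\mathcal J=\{j\}$ and $\nu=1$. Let $B$ be an inquiry block of depth $j$, including the extra positions inside it. Let $\lambda_B$ be the expected traffic at its positions, and put $\Lambda=4\lambda_B/\varepsilon$.

For the queries in $B$, all messages other than $M_j$ are empty. The message $M_j$ contains:

- all SSM states just before $B$;
- all CISA records that positions in $B$ receive from positions before $B$;
- for each reachable bin of each LSH head with record length $b$, the $\lfloor\Lambda/b\rfloor$ most recent records before $B$, or all of them if there are fewer.

This is a function of the tokens before $B$. The first two items have a fixed total length of at most $\lambda_B$. Each list in the third item takes at most $(2^b+1)^{\lfloor\Lambda/b\rfloor}\le2^{2\Lambda}$ values. Hence
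$$H(M_j)\le\lambda_B+2\rho\Lambda\le8(\rho+1)\lambda_B/\varepsilon.$$

Given $M_j$ and $W$, run the model position by position from the start of $B$ until it answers query $t$, starting with these shortened bins. The inputs at extra positions are generated during the replay.

Suppose that the true traffic in $B$ is at most $\Lambda$. Then every true LSH read in $B$ takes at most $\lfloor\Lambda/b\rfloor$ records, and these are the most recent in their bin. The shortened bin, together with the records added during the replay, gives the same read. By induction on positions and layers, the replay agrees with the true run.

By Markov's inequality, the traffic in $B$ exceeds $\Lambda$ with probability at most $\varepsilon/4$. If the model answers $t$ correctly with probability $\alpha_t$, the replay therefore does so with probability at least $\alpha_t-\varepsilon/4$. Apply Lemma 1 and sum over the good queries. Each block has $N_j$ queries, so
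$$\log q\sum_{t\text{ good}}\Big(\alpha_t-\frac\varepsilon4-\frac1q\Big)_+^2
\le\sum_B\frac{N_j}{\gamma N_{j-1}}\cdot\frac{8(\rho+1)\lambda_B}{\varepsilon}
=\frac{8(\rho+1)}{\gamma\varepsilon n_j}\sum_B\lambda_B.$$

Average over the seed and the information order. As in Sec. A.2, the expected sum of the positive parts is at least $\varepsilon n/4$, so the expected sum of their squares is at least $\varepsilon^2n/16$. The blocks are disjoint, and we obtain
$$(\rho+1)\,\mathbb E[\text{traffic}]\ge\frac{\gamma\varepsilon^3}{128}\,n\,n_j\log q.$$
This proves (3). For the two consequences, note that $n_j\ge n^{1/w}$.

(a) A sign-bit head has at most $2^h$ reachable bins. We claim that it also has at most $2^{2\sqrt{dh}}$. This is immediate if $h\le d$. Suppose that $h>d$. Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$, so Sauer's lemma [20] bounds the number of sign patterns by $(eh/d)^d$. The claim follows from $\log(ex)\le2\sqrt x$ for $x\ge1$.

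We may assume that the time is at most $n\log^2n$, since otherwise both bounds hold. Then there are at most $\log^2n$ LSH heads, and by (1) the traffic is at most $n^{1+o(1)}$. By (3), some head satisfies
$$\min\big(2^h,\,2^{2\sqrt{dh}}\big)\ge n^{1/w-o(1)}.$$
For this head, $h=\Omega(\log n)$ and $dh=\Omega(\log^2n)$. Hashing at least $n$ positions gives both bounds.

(b) An argmax head has at most $h$ bins and costs at least $h$ operations per position. So we may take $\rho\le\text{time}/n$. By (1) and (3),
$$(\text{time}/n+1)\cdot p\cdot\text{time}=\Omega(n^{1+1/w}).$$
Hence the time is at least $n^{1+1/(2w)-o(1)}$. ∎
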